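# Nearly Tight Speed–Bandwidth–Overshoot Trade-offs for Linear Methods in Nonsmooth Optimization over Time-varying Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—The regularized Fenchel dual gradient method (RFDGM) reaches accuracy $\epsilon$ on nonsmooth convex problems in $\tilde O(\chi/\epsilon^2)$ rounds over networks with spectral gap $1/\chi$. It does not need to know $\chi$, and no sequence of graphs makes it blow up. We show that this robustness forces its complexity. We consider problems whose primal and dual solutions have bounded norm, and linear methods, in which anonymous nodes combine oracle outputs and Laplacian-weighted messages with prescribed coefficients. If the estimates of such a method have size at most $A\ge1$ on all undirected time-varying networks, and $\ln(A/\epsilon)\le c/\epsilon$, then it needs $\Omega(\chi/(\epsilon^2\ln(A/\epsilon)))$ rounds, even on static complete graphs. We then study time-invariant linear methods that are never exponentially unstable and send $q$ vectors per round, for $q$ up to nearly $1/\epsilon$. Their best convergence exponent at bias $\epsilon$ is $\Theta(q^2\epsilon^2/\chi)$. If their transients on complete graphs are at most $(\chi/\epsilon)^{O(q)}$, their best iteration complexity is $\tilde\Theta(\chi/(q\epsilon^2))$. A cascade of $q$ RFDGM stages supplies the upper bounds. For strongly convex objectives, the results hold with $\epsilon$ in place of $\epsilon^2$ and $1/\sqrt\epsilon$ in place of the limit $1/\epsilon$.**

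***Index Terms*—distributed optimization, Fenchel duality, lower bounds, time-varying networks.**

## I. Introduction

In distributed optimization, the nodes of a network minimize the sum of their private objective functions, subject to private constraints, by exchanging messages with neighbors. When links come and go, the future connectivity of the network is rarely known. A method should therefore be fast when the network is good and well behaved when it is not.

Fenchel dual gradient methods meet the second requirement. Wu and Lu [2] applied weighted gradient steps [3] to the Fenchel dual of a strongly convex problem. Wu, Sou, and Lu [1] added double smoothing [4] and obtained RFDGM, which handles general convex objectives and distinct constraints. Its regularized dual objective is nonincreasing whatever graph occurs. However, it needs $O(\epsilon^{-2}\ln\frac1\epsilon)$ iterations in general and $O(\epsilon^{-1}\ln\frac1\epsilon)$ under strong convexity.

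Methods tuned to a known spectral gap $1/\chi$ are faster. Their optimal communication complexity is $\Theta(\chi\sqrt\kappa\ln\frac1\epsilon)$ for smooth problems with condition number $\kappa$ [5], and $\Theta(\chi/\epsilon)$ for Lipschitz convex problems [6]. Refinements for slowly varying networks appear in [7], [8]. Even without acceleration, the usual step-size conditions involve the connectivity [9]. NIDS [10] avoids this on static graphs, but switching can destabilize it [11]. These results leave open whether RFDGM is simply suboptimal or is paying a necessary price for its robustness.

In this paper, we show that the price is necessary for linear methods, and we determine it up to logarithmic factors. Let $p=2$ for general convex objectives and $p=1$ for strongly convex ones. The lower bounds below apply when $q$ and the logarithms of the overshoot parameters are small compared with $\epsilon^{-p/2}$. Section V gives the exact conditions.

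1) A linear method whose estimates are bounded by $A$ on all networks needs $\Omega(\chi/(\epsilon^p\ln(A/\epsilon)))$ rounds on static complete graphs. It may have time-varying coefficients, unlimited memory and bandwidth, and exact proximal oracles. Hence RFDGM is nearly optimal among linear methods with polynomial overshoot.

2) A stable time-invariant linear method with $q$ vectors per message and bias $\epsilon$ cannot converge faster than $\exp(-O(q^2\epsilon^pk/\chi))$. If its transients on complete graphs are at most $(\chi/\epsilon)^{O(q)}$, each node must broadcast $\tilde\Omega(\chi/\epsilon^p)$ vectors in total.

3) We develop a *cascaded RFDGM* that attains the convergence exponent up to a constant factor and the other bounds up to logarithmic factors. It is time-invariant, uses no information about the network, and converges on every $B$-connected network. With $q\approx\epsilon^{-p/2}$, it needs only $\tilde O(\chi\epsilon^{-p/2})$ rounds.

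The main idea is that a switching undirected network can simulate a complete graph in which the ratio between two populations of nodes is a *complex number*. Robustness then limits the growth of an analytic function, whereas speed forces that function to vary quickly.

Several ingredients have precedents. Viewing iterates as polynomials in a problem parameter is the approach of Arjevani and Shamir [12]. Tegling, Bamieh, and Sandberg [13] showed that fixed-gain consensus dynamics can lose stability in large networks. Sundararajan, Van Scoy, and Lessard [11] excluded acceleration for a class of time-invariant methods with sector-bounded gradients. Their obstruction is already present at a single node, whereas ours comes from the network. The stages of our cascade perform proximal point steps due to Spingarn [14] and Güler [15]. Such steps are usually solved one after another with a network-dependent inner loop [16]. We run them simultaneously, as is done with multi-stage consensus filters [17].

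Section II formulates the problem. Section III develops the cascade, and Section IV analyzes it. Section V presents the lower bounds, and Section VI concludes. Proofs are in the Appendix.

### Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|\mathbf x\|_H^2=\langle\mathbf x,H\mathbf x\rangle$. Bold letters stack the vectors of the $n$ nodes, and $n\times n$ matrices act on them blockwise. Let $S=\{\mathbf x:x_1=\dots=x_n\}$, and let $P=I-\frac1n\mathbf 1\mathbf 1^T$ be the projection onto $S^\perp$. The convex conjugate of $F$ is $F^*$, and $\mathrm i$ is the imaginary unit. The letters $c,C$ denote positive absolute constants, which may change between occurrences. A tilde hides powers of $\ln(\chi/\epsilon)$.

### Preliminaries

We use three classical facts, all of which can be found in [18].

**(F1)** Let $v$ be subharmonic near the disc $|\tau|\le R$. If $v\le a$ on $[0,R]$ and $v\le a+Q$ on the disc, where $Q\ge0$, then
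$$v(\tau)\le a+2Q\sqrt{|\tau|/R}.$$
This is the two-constants theorem. The harmonic measure of the circle in the slit disc is at most $\frac4\pi\arctan\sqrt{|\tau|/R}$.

**(F2)** A complex polynomial of degree at most $q$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|w|+1)^q$ at $w\in\mathbb C$. This follows from Bernstein's lemma.

**(F3)** The logarithm of the spectral radius of a holomorphic matrix function is subharmonic, possibly identically $-\infty$. This is Vesentini's theorem.

## II. Problem Formulation

Node $i\in\{1,\dots,n\}$ holds a closed proper convex function $f_i:\mathbb R^d\to\mathbb R\cup\{\infty\}$. A local constraint is included in $f_i$ through its indicator function. The problem is
$$\underset{\mathbf x\in S}{\text{minimize}}\quad F(\mathbf x):=\sum_{i=1}^nf_i(x_i),\tag{1}$$
with optimal value $F^\star$.

**Assumption 1.** *There are $x^\star\in\mathbb R^d$ and $\mathbf w^\star\in S^\perp$ such that $w_i^\star\in\partial f_i(x^\star)$ for all $i$, $\|x^\star\|\le1$, and $\|\mathbf w^\star\|\le\sqrt n$.*

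Thus, as in [1], we measure a problem by the norm of a Fenchel dual solution. Unlike [1, Theorem 2], we bound the primal solution rather than the constraint sets.

Let $\mathcal F_2$ be the class of problems satisfying Assumption 1, for all $n$ and $d$. Let $\mathcal F_1$ be the subclass in which every $f_i$ is $1$-strongly convex. Throughout, $p\in\{1,2\}$, $0<\epsilon\le1/512$, and $\chi\ge2$. We call $\mathbf x$ *$\epsilon$-accurate* if
$$|F(\mathbf x)-F^\star|\le n\epsilon,\qquad\|P\mathbf x\|\le\sqrt n\,\epsilon.$$

A *network* is a sequence $(H^k)_{k\ge0}$ of Laplacians of undirected graphs with weights $h_{ij}^k\ge0$, normalized so that $H^k\preceq I$. Convergence requires some connectivity.

**Assumption 2.** *For some integer $B\ge1$ and all $l\ge0$, $\sum_{k=lB}^{(l+1)B-1}H^k\succeq P/\chi$.*

A $B$-connected network with nonzero weights at least $\underline h$, as considered in [1], satisfies Assumption 2 whenever $\chi\ge n^2/(4\underline h)$ [19]. We write $\mathcal K_\chi$ for the static complete graphs $H^k\equiv hP$ with $h\in[1/\chi,1]$ and arbitrary $n$. They satisfy Assumption 2 with $B=1$.

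We next define the methods. A *local program* maps a tuple of vectors to a tuple of vectors in finitely many steps. Each step forms a linear combination with prescribed real coefficients, evaluates a subgradient of $f_i$, or evaluates
$$v\mapsto\arg\max_x\ \langle v,x\rangle-f_i(x)-\tfrac\gamma2\|x\|^2$$
for a prescribed $\gamma\ge0$.

**Definition 1.** In a *linear method*, node $i$ obtains its initial state by applying a local program to zero. In round $k$, it computes a message $y_i^k$ and an estimate $x_i^k$ from its state. It receives
$$u_i^k=\sum_jh_{ij}^k(y_i^k-y_j^k)$$
and computes its next state from its current state and $u_i^k$. These computations are local programs, common to all nodes. They may depend on $k$ and on design parameters such as $\epsilon$ and $\chi$, but not on $n$ or on the actual network.

The method is *time-invariant with bandwidth $q$* if the programs do not depend on $k$ and each message consists of $q$ vectors.

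Definition 1 allows diminishing step-sizes, momentum, gradient tracking, error feedback, restarts, and repeated consensus steps. Each exchange counts as one round, and the graph may change between any two rounds.

**Definition 2.** A time-invariant linear method is *stable* on $\mathcal F_p$ if its state grows subexponentially, from arbitrary initial values, for every problem in $\mathcal F_p$ of the form $f_i(x)=\frac{c_i}2x^2$ with $c_i>0$ and every periodic network whose graphs are all connected.

This is weaker than boundedness of the state. If it fails, some connected network amplifies rounding errors exponentially.

## III. Algorithm Development

RFDGM makes its bias small by using weak regularization, which leaves an ill-conditioned dual problem. We instead use $q$ stages with stronger regularization. Each stage centers its regularization at the current values of the preceding stages. Since no stage feeds back into an earlier one, a poor network cannot destabilize the cascade.

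Stage $j\in\{1,\dots,q\}$ stores a dual variable $\mathbf w_j$. We assume $q\le\epsilon^{-p/2}$ and set $\mathbf w_0=\mathbf y_0=\mathbf z_0=\mathbf 0$.

### A. General Convex Objective Functions

For $p=2$, let $\gamma=\alpha=q\epsilon/3$, $\theta_j=1/q$, and $F_\gamma=F+\frac\gamma2\|\cdot\|^2$. Define
$$\begin{aligned}\mathbf x_j&=\nabla F_\gamma^*\big((1-\gamma^2)\mathbf w_j+\gamma^2\mathbf w_{j-1}+\gamma\mathbf y_{j-1}\big),\\ \mathbf y_j&=\mathbf x_j+\gamma(\mathbf w_j-\mathbf w_{j-1}).\end{aligned}\tag{2}$$

### B. Strongly Convex Objective Functions

For $p=1$, let $\gamma=q^2\epsilon/5$, $\alpha=1/2$, and $\theta_j=2j/(q(q+1))$. Define
$$\begin{aligned}\mathbf x_j&=\nabla F^*(\mathbf w_j),\qquad\mathbf z_j=\tfrac{j+1}2\mathbf w_j-\tfrac{j-1}2\mathbf w_{j-1},\\ \mathbf y_j&=\mathbf x_j+\tfrac\gamma j(\mathbf z_j-\mathbf z_{j-1}).\end{aligned}\tag{3}$$

Both (2) and (3) separate over the nodes. They lead to the following algorithm.

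**Algorithm 1** Cascaded RFDGM

1. **Initialization:** Set $\mathbf w_j^0=\mathbf 0$ for $j=1,\dots,q$.
2. **for** $k=0,1,\dots$ **do**
3. Each node computes its blocks of $\mathbf x_j^k,\mathbf y_j^k$ for $j=1,\dots,q$ in order, using (2) or (3).
4. Each node reports its block of $\mathbf x^k=\sum_j\theta_j\mathbf x_j^k$.
5. Each node broadcasts its blocks of $\mathbf y_1^k,\dots,\mathbf y_q^k$.
6. The nodes update $\mathbf w_j^{k+1}=\mathbf w_j^k-\alpha H^k\mathbf y_j^k$ for all $j$.
7. **end for**

Algorithm 1 is a time-invariant linear method with bandwidth $q$. Its parameters do not involve $n$, $B$, or $\chi$. For $q=1$, it is RFDGM with common regularization parameters, up to a rescaling of the dual variable.

## IV. Convergence Analysis

### A. Regularization Error Analysis

If the preceding stages are held fixed, the map $\mathbf w_j\mapsto\mathbf y_j$ is the gradient of a $(\gamma/2)$-strongly convex and $(1/\alpha)$-smooth function. Indeed, its Lipschitz constant is at most $(1-\gamma^2)/\gamma+\gamma=1/\gamma$ in (2), and at most $1+\gamma$ in (3).

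We define the equilibrium of the cascade recursively. Let $D_j$ be this function when the preceding stages are at equilibrium, and let $\mathbf w_j^\circ$ minimize $D_j$ over $S^\perp$. The corresponding values of the other variables also carry the superscript $\circ$. In particular, $\mathbf y_j^\circ=\nabla D_j(\mathbf w_j^\circ)\in S$.

**Lemma 1.** *For every problem in $\mathcal F_p$, the vectors $\mathbf w_j^\circ,\mathbf x_j^\circ,\mathbf y_j^\circ$ have norm at most $C\sqrt n$. Moreover, for all $\mathbf v\in S^\perp$ with $\|\mathbf v\|\le2\sqrt n$,*
$$\sum_{j=1}^q\theta_j\big(F(\mathbf x_j^\circ)-F^\star-\langle\mathbf v,\mathbf x_j^\circ\rangle\big)\le\tfrac56n\epsilon.\tag{4}$$

*Proof.* See Appendix A. □

### B. Convergence Rate and Iteration Complexity

**Theorem 1.** *Apply Algorithm 1 with $1\le q\le\epsilon^{-p/2}$ to a problem in $\mathcal F_p$, and let $\mathbf x^\circ=\sum_j\theta_j\mathbf x_j^\circ$.*

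*(a) The point $\mathbf x^\circ$ is $\epsilon$-accurate. Under Assumption 2,*
$$\|\mathbf x^k-\mathbf x^\circ\|\le\sqrt n\Big(\frac{\chi B}\epsilon\Big)^{Cq}e^{-\lambda k},\qquad\lambda=\frac{q^2\epsilon^p}{160\chi B^3}.$$

*(b) Under Assumption 2, $\mathbf x^k$ is $\epsilon$-accurate for all*
$$k\ge\frac{C\chi B^3}{q\epsilon^p}\ln\frac{\chi B}\epsilon.$$

*(c) On every network, $\|\mathbf x^k\|\le\sqrt n\,((k+1)/\epsilon)^{Cq}$. If $q=1$, then $\|\mathbf x^k\|\le\sqrt n\,\epsilon^{-C}$. For every $q$, the method is stable on $\mathcal F_p$.*

*Proof.* See Appendix B. □

Thus $q$ stages divide the number of rounds by $q$ and multiply the convergence exponent by $q^2$. The total communication is unchanged, and the overshoot bound grows exponentially in $q$. We now show that none of these features can be improved substantially.

## V. Lower Bounds

### A. Main Results

The first result covers all linear methods.

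**Theorem 2.** *Let $T\ge1$ and $A\ge1$. Suppose that, for every problem in $\mathcal F_p$, the estimate $\mathbf x^T$ of a linear method is $\epsilon$-accurate on every network in $\mathcal K_\chi$ and satisfies $\|\mathbf x^T\|\le A\sqrt n$ on every network. Then*
$$\ln\frac A\epsilon\ge c\min\Big\{\epsilon^{-p/2},\ \frac\chi{T\epsilon^p}\Big\}.$$

*Proof.* See Appendix F. □

By continuity, it suffices to assume the bound $A$ on networks that are connected in every round. Alternatively, it suffices to assume it on networks consisting of four disjoint links of weight $1/2$ in each round.

For time-invariant methods, no quantitative bound on poor networks is needed. Stability is enough, and the bandwidth takes over the role of $\ln A$.

**Theorem 3.** *Consider a time-invariant linear method with bandwidth $q$ that is stable on $\mathcal F_p$. In each part, suppose the hypothesis holds for every problem in $\mathcal F_p$ and every network in $\mathcal K_\chi$.*

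*(a) If $\mathbf x^T$ is $\epsilon$-accurate and $\|\mathbf x^k\|\le A_0\sqrt n$ for all $k$, where $T,A_0\ge1$, then*
$$q+\ln\frac{A_0\chi}\epsilon\ge c\min\Big\{\epsilon^{-p/2},\ \frac\chi{T\epsilon^p}\Big\}.$$

*(b) If $\mathbf x^k$ converges to an $\epsilon$-accurate point with error $O(e^{-\lambda k})$, where $\lambda>0$ and the implied constant may depend on the instance, then*
$$q^2\epsilon^p\ge c\min\{1,\chi\lambda\}.$$

*Proof.* See Appendix G. □

The next three subsections present the ingredients of both proofs.

### B. The Response on Complete Graphs

Set
$$L=\frac1{512\epsilon},\qquad\mu=L^{1-p},\qquad\kappa=\frac L\mu=L^p,\qquad N=\lfloor\chi/2\rfloor.$$
We use scalar problems with two kinds of nodes. A *hub* has $f_i(x)=\frac L2(x-b_i)^2$, and a *relay* has $f_i(x)=\frac\mu2x^2$.

On these functions, a local program is linear in its inputs and $b_i$. Append $b_i$ to the state of each hub. In round $k$, a hub with state $a$ then sends $V_1a$ and moves to $E_1a+U_1u$. A relay with state $s$ sends $V_2s$ and moves to $E_2s+U_2u$. These matrices may depend on $k$. The initial states are $b_i\iota$, for a fixed vector $\iota$, and $0$, respectively.

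Take $n_1$ hubs with a common value $b_i=b$, and $n_2\ge n_1$ relays. Let $\tau=n_1/n_2$, and link every pair of nodes with weight $1/(2Nn_2)$. Then $H=\frac{1+\tau}{2N}P$, so the network belongs to $\mathcal K_\chi$. Nodes of the same kind have equal states, which obey
$$\begin{aligned}a^{k+1}&=E_1a^k+\tfrac1{2N}U_1(V_1a^k-V_2s^k),\\ s^{k+1}&=E_2s^k+\tfrac\tau{2N}U_2(V_2s^k-V_1a^k).\end{aligned}\tag{5}$$

Let $M_k(\tau)$ be the matrix of (5), and let $b\,\psi_k(\tau)$ be the estimate of a relay. The *response* $\psi_k$ is a polynomial with $\psi_k(0)=0$. Both $M_k$ and $\psi_k$ are defined for all $\tau\in\mathbb C$.

**Lemma 2.** *For $b=(\mu L)^{-1/2}$, the problem above belongs to $\mathcal F_p$. If an $\epsilon$-accurate vector has all relay entries equal to $b\psi$, then*
$$\Big|\psi-\frac{\kappa\tau}{1+\kappa\tau}\Big|\le\frac18.\tag{6}$$

*Proof.* See Appendix C. □

### C. Simulating a Complex Population Ratio

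Fix an integer $r\ge2N$, and let
$$R=\frac N{2r},\qquad\rho=\frac{r-1}{r+1}\ge e^{-4/r}.$$
Place the nodes in four *rooms*, indexed by $\ell\in\mathbb Z_4$. Each room contains hubs numbered $1,\dots,N$ and relays numbered $1,\dots,r$. In every round, do the following independently of the past.

1) Draw a hub number and a relay number, independently and uniformly. In each room, link these two nodes with weight $1/2$. There are no other links.

2) After the update, independently draw $\sigma_0,\sigma_1,\sigma_2\in\mathbb Z_4$. Move all hubs forward by $\sigma_0$ rooms, the linked relays by $\sigma_1$ rooms, and the other relays by $\sigma_2$ rooms. Every node keeps its number.

The rooms only serve to describe the next graph, and the nodes do not observe them. Let $a_\ell^k$ and $s_\ell^k$ be the average hub and relay states in room $\ell$, and define
$$\hat v^k=\frac14\sum_{\ell\in\mathbb Z_4}\mathrm i^\ell(a_\ell^k,s_\ell^k).$$

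**Lemma 3.** *For every complex $\tau$ with $|\tau|\le R$, the laws of $\sigma_0,\sigma_1,\sigma_2$ can be chosen so that, for arbitrary initial states,*
$$\mathbb E[\hat v^{k+1}\mid\text{past}]=\rho M_k(\tau)\hat v^k.\tag{7}$$
*Consequently, the following hold for $|\tau|\le R$.*

*(a) Under the overshoot hypothesis of Theorem 2, $|\psi_T(\tau)|\le(A/\epsilon)e^{4T/r}$.*

*(b) For a stable time-invariant method, the spectral radius of $M(\tau)$ is at most $1/\rho$.*

*Proof.* See Appendix D. □

### D. Growth of an Accurate Response

By (6), an accurate response rises from $0$ to at least $3/8$ over an interval of length $1/\kappa$. The next lemma shows that it must then be large somewhere in the complex plane. It also bounds the growth of rational functions of low degree.

**Lemma 4.** *Let $0<R'\le1$.*

*(a) Suppose $\psi$ is holomorphic near $\{|\tau|\le R'\}\cup[0,1]$, vanishes at $0$, and satisfies (6) on $[0,1]$. If $|\psi|\le2e^Q$ on $|\tau|\le R'$, where $Q\ge1$, then $\kappa R'\le40Q^2$.*

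*(b) Suppose $G_1,G_2$ are polynomials of degree at most $q$, and $G_2$ has no zero in $|\tau|\le R'$. If $|G_1/G_2|\le K$ on $[0,R'/2]$, then $|G_1/G_2|\le Ke^{4q}$ on $|\tau|\le R'/2$.*

*Proof.* See Appendix E. □

### E. Comparison with the Upper Bounds

Let $\Lambda=\ln(\chi/\epsilon)$ and $B=1$. Table I combines Theorems 1–3. Its lower bounds hold when $q\Lambda\epsilon^{p/2}$ is below a constant that depends only on the exponents hidden in the first column. The last row needs only $q\le c\epsilon^{-p/2}$.

| Class of linear methods | Limit | Algorithm 1 |
|---|---|---|
| Overshoot $A\le(\chi/\epsilon)^{O(1)}$ | $T=\Omega\big(\frac{\chi}{\epsilon^p\Lambda}\big)$ | $O\big(\frac{\chi\Lambda}{\epsilon^p}\big)$ (RFDGM, $q=1$) |
| Overshoot $A\le(\chi/\epsilon)^{O(q)}$ | $T=\Omega\big(\frac{\chi}{q\epsilon^p\Lambda}\big)$ | $O\big(\frac{\chi\Lambda}{q\epsilon^p}\big)$ |
| Stable, time-invariant, bandwidth $q$, $A_0\le(\chi/\epsilon)^{O(q)}$ | $qT=\Omega\big(\frac{\chi}{\epsilon^p\Lambda}\big)$ | $O\big(\frac{\chi\Lambda}{\epsilon^p}\big)$ |
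| Stable, time-invariant, bandwidth $q$ | $\lambda=O\big(\frac{q^2\epsilon^p}\chi\big)$ | $\frac{q^2\epsilon^p}{160\chi}$ |

TABLE I. Lower bounds and the guarantees of the cascade.

**Remark 1.** *The lower bounds persist if Assumption 1 is strengthened to $\max_i\|w_i^\star\|\le1$. On a complete graph, take $d=n$. In coordinate $j$, use the scalar problem with its nodes shifted cyclically by $j$ and with $b$ replaced by $b/\sqrt n$. Linear methods act coordinatewise on this problem. Both errors, $\|\mathbf x^k\|$, and $\|x^\star\|$ are unchanged, while every $\|w_i^\star\|$ equals the former root mean square. The other instances used in the proofs already satisfy the stronger bound.*

**Remark 2.** *The lower bounds do not cover adaptive coefficients, clipping, node identifiers, or per-link memory. Their hard instances are unconstrained quadratics, so we make no claim about the subclass of problems with compact constraint sets.*

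## VI. Conclusion

We have shown that the complexities $\tilde O(\chi/\epsilon^2)$ and $\tilde O(\chi/\epsilon)$ of RFDGM are nearly optimal, at small $\epsilon$, among linear methods with polynomial overshoot on all undirected time-varying networks. Within the ranges of Table I, saving a factor $q$ in rounds requires overshoot exponential in nearly $q$. A stable time-invariant method with moderate transients must also send nearly $q$ vectors per round. The cascaded RFDGM attains these trade-offs without knowledge of the network. It remains open to close the logarithmic gaps and to treat nonlinear methods.

## Appendix

### A. Proof of Lemma 1

We omit the superscript $\circ$. Let $\mathbf x^\star\in S$ stack copies of $x^\star$. For $\mathbf v\in S^\perp$, put
$$\Gamma_j(\mathbf v)=F(\mathbf x_j)-F^\star-\langle\mathbf v,\mathbf x_j\rangle.$$
Since $\mathbf w^\star\in\partial F(\mathbf x^\star)\cap S^\perp$, we have $\Gamma_j(\mathbf w^\star)\ge0$.

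*Case $p=2$.* By (2),
$$\mathbf g_j:=\mathbf w_j-\gamma(\mathbf y_j-\mathbf y_{j-1})\in\partial F(\mathbf x_j).\tag{8}$$
The $\mathbf w_j$ lie in $S^\perp$ and the $\mathbf y_j$ lie in $S$. Convexity and orthogonality therefore give
$$\begin{aligned}\Gamma_j(\mathbf v)&\le\langle\mathbf g_j-\mathbf v,\mathbf x_j-\mathbf x^\star\rangle\\&=\gamma\langle\mathbf w_j-\mathbf v,\mathbf w_{j-1}-\mathbf w_j\rangle+\gamma\langle\mathbf y_j-\mathbf x^\star,\mathbf y_{j-1}-\mathbf y_j\rangle.\end{aligned}$$
Apply $2\langle u,u'-u\rangle\le\|u'\|^2-\|u\|^2$ and sum. For every $J\le q$,
$$\sum_{j\le J}\Gamma_j(\mathbf v)+\tfrac\gamma2\big(\|\mathbf w_J-\mathbf v\|^2+\|\mathbf y_J-\mathbf x^\star\|^2\big)\le\tfrac\gamma2(\|\mathbf v\|^2+n).$$
Taking $\mathbf v=\mathbf w^\star$ bounds $\mathbf w_J$ and $\mathbf y_J$, and (2) then bounds $\mathbf x_J$. Taking $J=q$ bounds the left side of (4) by $5\gamma n/(2q)=5n\epsilon/6$.

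*Case $p=1$.* Let $t_j=j(j+1)/2$. Since $\mathbf x_j=\nabla F^*(\mathbf w_j)$,
$$\begin{aligned}F(\mathbf x_j)-\langle\mathbf v,\mathbf x_j\rangle+F^*(\mathbf w_j)&=\langle\mathbf x_j,\mathbf w_j-\mathbf v\rangle,\\ F^*(\mathbf w_j)-F^*(\mathbf w_{j-1})&\le\langle\mathbf x_j,\mathbf w_j-\mathbf w_{j-1}\rangle.\end{aligned}$$
Add $j$ times the first relation to $t_{j-1}$ times the second. Because $\mathbf y_j\in S$, the right side becomes
$$j\langle\mathbf x_j,\mathbf z_j-\mathbf v\rangle=\gamma\langle\mathbf z_{j-1}-\mathbf z_j,\mathbf z_j-\mathbf v\rangle.$$
On summing over $j\le J$, the conjugate terms telescope to $t_JF^*(\mathbf w_J)$, which is at least $-t_JF^\star$ by weak duality. Hence
$$\sum_{j\le J}j\,\Gamma_j(\mathbf v)+\tfrac\gamma2\|\mathbf z_J-\mathbf v\|^2\le\tfrac\gamma2\|\mathbf v\|^2.$$

With $\mathbf v=\mathbf w^\star$, this gives $\|\mathbf z_J\|\le2\sqrt n$. Each $\mathbf w_j$ is a convex combination of $\mathbf w_{j-1}$ and $\mathbf z_j$, and $\|\mathbf x_j-\mathbf x^\star\|\le\|\mathbf w_j-\mathbf w^\star\|$. The norm bounds follow. Finally, $J=q$ bounds the left side of (4) by $2\gamma n/t_q\le4n\epsilon/5$.

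### B. Proof of Theorem 1

Let $\xi_0^k=0$ and
$$\xi_j^k=\frac1{\sqrt n}\max_{1\le l\le j}\big(\|\mathbf w_l^k-\mathbf w_l^\circ\|+\|\mathbf y_l^k-\mathbf y_l^\circ\|\big).$$
Fix a stage $j$, and write $\mathbf y_j^k=\mathbf d^k+\mathbf e^k$ with $\mathbf d^k=\nabla D_j(\mathbf w_j^k)$. Formulas (2) and (3), with $\gamma\le1/3$, give
$$\|\mathbf e^k\|\le\sqrt n\,\xi_{j-1}^k,\qquad\|\mathbf x_j^k-\mathbf x_j^\circ\|\le2\sqrt n\,\xi_j^k.\tag{9}$$

All dual iterates lie in $S^\perp$. For $\Delta^k=D_j(\mathbf w_j^k)-D_j(\mathbf w_j^\circ)$, strong convexity and smoothness yield
$$\begin{gathered}\|\mathbf w_j^k-\mathbf w_j^\circ\|^2\le4\Delta^k/\gamma,\qquad\gamma\Delta^k\le\|P\mathbf d^k\|^2,\\ \|\mathbf d^k-\mathbf y_j^\circ\|\le\|\mathbf w_j^k-\mathbf w_j^\circ\|/\alpha.\end{gathered}\tag{10}$$
Also, $\Delta^0\le Cn/\alpha$ by Lemma 1. Let $\eta_k=\|\mathbf d^k\|_{H^k}$. Since $H^k\preceq I$,
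$$\Delta^{k+1}-\Delta^k\le-\alpha\langle\mathbf d^k,H^k\mathbf y_j^k\rangle+\tfrac\alpha2\|\mathbf y_j^k\|_{H^k}^2\le-\tfrac\alpha2\eta_k^2+\tfrac\alpha2\|\mathbf e^k\|^2.\tag{11}$$

*Convergence rate.* Let $W=\{k,\dots,k+B-1\}$, where $B$ divides $k$. Smoothness gives $\|\mathbf d^{t+1}-\mathbf d^t\|\le\eta_t+\|\mathbf e^t\|$. Thus, for each $t'\in W$,
$$\|\mathbf d^k\|_{H^{t'}}\le\sum_{t\in W}(\eta_t+\|\mathbf e^t\|).$$
Square this and sum over $t'$. Assumption 2 and (10) give
$$\gamma\Delta^k/\chi\le2B^2\sum_{t\in W}(\eta_t^2+\|\mathbf e^t\|^2).$$
Put $\delta=4B\lambda$, which is at most $\alpha\gamma/(4\chi B^2)$. By (11),
$$\Delta^{k+B}\le(1-\delta)\Delta^k+\alpha\sum_{t\in W}\|\mathbf e^t\|^2.\tag{12}$$

Suppose $\xi_{j-1}^k\le Ke^{-\lambda k}$ for all $k$, with $K\ge1$. Iterate (12), noting that $2\lambda B=\delta/2$, and use (11) inside each window. This gives, for all $k$,
$$\Delta^k\le Cn\big(\alpha^{-1}+BK^2/\delta\big)e^{-2\lambda k}.$$
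Since $\alpha,\gamma\ge\epsilon/5$, (9) and (10) imply $\xi_j^k\le(\chi B/\epsilon)^CKe^{-\lambda k}$. By induction,
$$\xi_q^k\le(\chi B/\epsilon)^{Cq}e^{-\lambda k}.\tag{13}$$
Together with (9), this proves the rate in (a).

*Accuracy.* A subgradient of $F$ at $\mathbf x_j^k$ is given by (8) at time $k$ if $p=2$, and by $\mathbf w_j^k$ if $p=1$. When $\xi_q^k\le1$, its norm is at most $C\sqrt n$, so $F(\mathbf x_j^k)\le F(\mathbf x_j^\circ)+Cn\xi_q^k$. Use convexity and maximize over $\mathbf v$ in (4) to obtain
$$F(\mathbf x^k)-F^\star+2\sqrt n\|P\mathbf x^k\|\le\tfrac56n\epsilon+Cn\xi_q^k.$$
On the other hand, every $\mathbf x$ satisfies
$$F(\mathbf x)-F^\star\ge\langle\mathbf w^\star,\mathbf x\rangle\ge-\sqrt n\|P\mathbf x\|.$$
Hence $\mathbf x^k$ is $\epsilon$-accurate once $\xi_q^k\le c\epsilon$, and (13) gives (b). The same argument with zero error applies to $\mathbf x^\circ$.

*Arbitrary networks.* By (11), $\Delta^k\le\Delta^0+k\max_{t<k}\|\mathbf e^t\|^2$ on every network. Induction on $j$, using (9) and (10), gives the first bound in (c). In the first stage $\mathbf e^t=\mathbf 0$, which gives the second.

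For the problems in Definition 2, the equilibrium is zero and each $D_j$ is a positive definite quadratic form, up to a constant. The two distance bounds in (10), as well as (11), then hold for arbitrary initial values. The same induction shows that the state grows at most polynomially, so the method is stable.

### C. Proof of Lemma 2

The solution is $x^\star=b\kappa\tau/(1+\kappa\tau)$, and $0\le x^\star\le b\le1$. The gradients at $x^\star$ are $\mu x^\star$ at relays and $-\mu x^\star/\tau$ at hubs. Thus
$$\frac{\|\mathbf w^\star\|}{\sqrt n}=\frac{\mu x^\star}{\sqrt\tau}=\frac{\sqrt{\kappa\tau}}{1+\kappa\tau}\le\frac12.$$
If $p=1$, then $L\ge\mu=1$. The problem therefore belongs to $\mathcal F_p$.

For an $\epsilon$-accurate $\mathbf x$ with relay entries $b\psi$,
$$\frac{n_2\mu}2(b\psi-x^\star)^2\le F(\mathbf x)-F^\star-\langle\mathbf w^\star,\mathbf x\rangle\le2n\epsilon\le4n_2\epsilon.$$
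Hence $(\psi-x^\star/b)^2\le8\epsilon L=1/64$.

### D. Proof of Lemma 3

A complex number is the mean of a random element of $\{\pm1,\pm\mathrm i\}$ exactly when $|\operatorname{Re}\zeta|+|\operatorname{Im}\zeta|\le1$. Let $\beta=\tau/N$. Since $|\beta|\le1/(2r)$, we have $|\operatorname{Re}\beta|+|\operatorname{Im}\beta|\le1/r$. We may therefore choose
$$\mathbb E\,\mathrm i^{\sigma_0}=\rho,\qquad\mathbb E\,\mathrm i^{\sigma_1}=r\rho\beta,\qquad\mathbb E\,\mathrm i^{\sigma_2}=\frac r{r+1}(1-\beta).$$

Condition on the past, and consider a room with averages $(a,s)$. After the update and before the moves:

- The expected hub average is $E_1a+\frac1{2N}U_1(V_1a-V_2s)$.
- The expected state of the linked relay is $E_2s+\frac12U_2(V_2s-V_1a)$.
- The expected average of the other relays is $E_2s$.

Moving a group by $\sigma$ rooms multiplies its contribution to $\hat v$ by $\mathrm i^\sigma$. The hub term thus receives the factor $\rho$. The two relay terms receive the weights
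$$\tfrac1r\,\mathbb E\,\mathrm i^{\sigma_1}=\rho\beta,\qquad\tfrac{r-1}r\,\mathbb E\,\mathrm i^{\sigma_2}=\rho(1-\beta).$$
Their weighted sum is $\rho\big(E_2s+\frac\beta2U_2(V_2s-V_1a)\big)$. Comparison with (5) proves (7).

*(a)* Set $b_i=1/L$ for hubs starting in room $0$, $b_i=-1/L$ for hubs starting in room $2$, and $b_i=0$ otherwise. Then $x^\star=0$ and $|w_i^\star|\le1$, so the problem belongs to $\mathcal F_p$. Moreover, $\hat v^0=(\iota,0)/(2L)$.

Let $\bar x_\ell^T$ be the average relay estimate in room $\ell$ at time $T$. By (7),
$$\mathbb E\Big[\frac14\sum_\ell\mathrm i^\ell\bar x_\ell^T\Big]=\frac{\rho^T\psi_T(\tau)}{2L}.$$
At least half of the nodes are relays, so the expression in brackets has modulus at most $\sqrt2A$ for every realization. Since $2\sqrt2L\le1/\epsilon$, (a) follows.

*(b)* Stability means that the transition matrix over a period has spectral radius at most $1$ for every periodic network of connected graphs. Replacing $H^k$ by $(1-t)H^k+tP$ and letting $t\downarrow0$ extends this to all periodic networks. Appending the constants $b_i$ to the states only adds the eigenvalue $1$.

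Now index the states by room, kind, and number. The rounds, including the moves, act by independent identically distributed matrices from a finite set. Let $\bar M$ be their mean.

Any product $W$ of these matrices describes a finite sequence of graphs together with a permutation of nodes of the same kind. Some power of $W$ has the identity permutation, and so is the transition matrix over a period of a periodic network. Hence $W$ has spectral radius at most $1$, and $|\operatorname{tr}W|$ is at most the dimension.

Taking expectations shows that $\operatorname{tr}\bar M^k$ is bounded in $k$. Therefore $\sum_kz^k\operatorname{tr}\bar M^k$ has no pole in $|z|<1$, and $\bar M$ has spectral radius at most $1$. By (7), the surjective linear map from complexified states to $\hat v$ intertwines $\bar M$ with $\rho M(\tau)$. Every eigenvalue of $\rho M(\tau)$ is thus an eigenvalue of $\bar M$.

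### E. Proof of Lemma 4

*(a)* By (6), $|\psi|\le2$ on $[0,1]$ and $|\psi(1/\kappa)|\ge3/8$. Applying (F1) to $\ln|\psi|$ gives $|\psi|\le2e^2<15$ on $|\tau|\le R'/Q^2$.

If $1/\kappa$ lies outside this disc, then $\kappa R'<Q^2$. Otherwise, the Schwarz lemma gives $3/8\le15Q^2/(\kappa R')$. The claim follows in both cases.

*(b)* Normalize $G_2(0)=1$. Factoring $G_2$ shows that $2^{-q}\le|G_2|\le(3/2)^q$ on $|\tau|\le R'/2$. In particular, $|G_1|\le K(3/2)^q$ on $[0,R'/2]$.

The map $w=4\tau/R'-1$ sends this interval to $[-1,1]$ and sends the disc into $|w|\le3$. By (F2), $|G_1|\le K(21/2)^q$ on the disc. Hence $|G_1/G_2|\le21^qK\le e^{4q}K$.

### F. Proof of Theorem 2

By Lemma 2, $\psi_T$ satisfies (6) at every rational $\tau\in(0,1]$, and hence on $[0,1]$. Put
$$Q_0=\ln(A/\epsilon),\qquad r=\lceil\max\{2N,T/Q_0\}\rceil.$$
Lemma 3(a) gives $|\psi_T|\le e^{5Q_0}$ on $|\tau|\le N/(2r)$. By Lemma 4(a),
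$$\kappa N\le2000\,rQ_0^2\le\max\{8000NQ_0^2,\ 4000TQ_0\}.\tag{14}$$
Thus $Q_0\ge c\min\{\sqrt\kappa,\kappa N/T\}$. Since $N\ge\chi/4$ and $\kappa=(512\epsilon)^{-p}$, the theorem follows.

### G. Proof of Theorem 3

Consider the generating function
$$X(z,\tau)=\sum_{k\ge0}\psi_k(\tau)z^k=o^T(I-zM(\tau))^{-1}(\iota,0),$$
where $o$ extracts the relay estimate. By (5), $M(\tau)$ is affine in $\tau$, and the coefficient of $\tau$ has rank at most $q$. The function $X$ is a bordered determinant divided by $\det(I-zM(\tau))$. Both determinants therefore have degree at most $q$ in $\tau$.

By Lemma 3(b), for every integer $r\ge2N$,
$$\det(I-zM(\tau))\ne0\qquad\text{if }|z|<\rho\text{ and }|\tau|\le R.\tag{15}$$

*(a)* Put $Q_0=q+\ln(A_0\chi/\epsilon)$. We may assume $T\le\chi\epsilon^{-p}$, since otherwise the claim is immediate. Take $r=\lceil\max\{2N,T/Q_0\}\rceil$, so that $r\le2\chi/\epsilon^2$.

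On the instances of Lemma 2, the transient bound gives $|\psi_k|\le\sqrt2A_0/b\le A_0/\epsilon$. By continuity, this holds on $[0,1]$ for every $k$. Since $1-\rho^2\ge1/r$,
$$|X(z,\tau)|\le rA_0/\epsilon\qquad\text{for }|z|=\rho^2,\ \tau\in[0,1].$$
By (15) and Lemma 4(b), this bound extends to $|\tau|\le R/2$ at the cost of a factor $e^{4q}$. Cauchy's estimate in $z$ then yields
$$|\psi_T(\tau)|\le e^{4q}\,\frac{rA_0}\epsilon\,e^{8T/r}\le e^{12Q_0},\qquad|\tau|\le R/2.$$
As $\psi_T$ satisfies (6), Lemma 4(a) gives $\kappa N\le CrQ_0^2$. We conclude as in (14).

*(b)* Write $(1-z)X=G_1/G_2$ with coprime $G_1,G_2\in\mathbb C[z,\tau]$. Both have degree at most $q$ in $\tau$, and $G_2$ divides $\det(I-zM(\tau))$. We may thus normalize $G_2(0,\tau)\equiv1$. Define
$$v(\tau)=\ln\max\{1/|z|:G_2(z,\tau)=0\},$$
with $v(\tau)=-\infty$ if there is no zero. Then $e^v$ is the spectral radius of a companion matrix whose entries are polynomials in $\tau$. It is continuous, and $v$ is subharmonic by (F3).

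Let $r=\lceil\max\{2N,1/\lambda\}\rceil$. By (15), $v\le4/r$ on $|\tau|\le R$.

For rational $\tau\in(0,1]$, the hypothesis shows that $(1-z)X(z,\tau)$ is holomorphic in $|z|<e^\lambda$. Its value at $z=1$ is $\lim_k\psi_k(\tau)$. Coprime polynomials in two variables have only finitely many common zeros. Hence $v(\tau)\le-\lambda$ for all but finitely many such $\tau$. By continuity, $v\le-1/r$ on $[0,1]$. Now (F1) gives
$$v(\tau)\le\frac{-1+10\sqrt{|\tau|/R}}r<0,\qquad|\tau|\le R/101.$$

It follows that the denominator of $\Psi(\tau)=G_1(1,\tau)/G_2(1,\tau)$ has no zero in this disc or on $[0,1]$. We have $\Psi(0)=0$ because $X(z,0)\equiv0$. By Lemma 2 and continuity, $\Psi$ satisfies (6) on $[0,1]$.

Lemma 4(b) gives $|\Psi|\le2e^{4q}$ on $|\tau|\le R/202$. Lemma 4(a) then gives $\kappa R/202\le640q^2$. Therefore
$$q^2\ge c\kappa N/r\ge c\kappa\min\{1,N\lambda\},$$
which proves (b).
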